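\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title[Sufficiency in adversarial classification]{Adversarial Classification: Sufficiency of the Likelihood Ratio and Isoparametric Hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The likelihood ratio is a sufficient statistic for binary classification. We ask when it remains sufficient against an adversary who moves inputs by Euclidean distance $\e$, so that optimal robustness only requires a new threshold. We answer this question for smooth positive densities whose ratio has no critical point of infinite order. Sufficiency holds for all priors and budgets if and only if the ratio is strictly monotone across a family of parallel hyperplanes, concentric spheres or coaxial cylinders, and the densities factor accordingly. In every other case there is an interval of priors for which all functions of the likelihood ratio have excess adversarial risk at least a constant times $\e^8$ as $\e\to0$. For analytic densities that do not factor in this way, the same bound holds at all but countably many nontrivial priors. The main tool is a Liouville theorem for an overdetermined inhomogeneous infinity Laplace equation.
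\end{abstract}

\maketitle
\noindent\textbf{\textit{Keywords and phrases.}} adversarial learning, Neyman--Pearson lemma, sufficiency, geometric flow, infinity Laplacian, isoparametric hypersurface

\section{Introduction}

In the absence of an adversary, a single function solves every binary classification problem with given class densities $\rho_0,\rho_1$ on $\R^d$. Whatever the prior $w=(w_0,w_1)$, an optimal classifier is obtained by thresholding
\[
u=\log(\rho_1/\rho_0),
\]
or equivalently the posterior probability of the label. If an adversary may displace each input by a distance $\e$, the problem becomes nonlocal. Garc\'ia Trillos and Murray \cite{GM} proposed to follow the optimal decision boundary as $\e$ grows, and derived for it a geometric flow that starts at a level set of $u$.

In their radial example the flow never leaves the family of level sets of $u$. The same is true for spherical Gaussians with a common variance \cite{DHHR}. In such cases one can make an exact posterior optimally robust by tuning one number. We ask how general this is: \emph{for which distributions is the likelihood ratio still sufficient in the presence of an adversary?} Informally, the answer is as follows.

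\begin{theorem}
For smooth positive densities, under a mild non-degeneracy assumption, exactly one of the following holds.
\begin{enumerate}[(i)]
\item The classes differ only through one linear coordinate, or only through the distance to an affine subspace, and $u$ is strictly monotone in that variable. Thresholding $u$ is then optimal for every prior and every $\e$.
\item For each prior in some open interval there is $\delta>0$ such that, for all small $\e$, every classifier that depends only on $u$ has excess adversarial risk at least $\delta\e^8$.
\end{enumerate}
\end{theorem}

The precise statements are Theorems \ref{thm:smooth} and \ref{thm:analytic}. We make no assumption on the tails of the densities or on the topology of the level sets. One consequence is a characterization of the normal law: among models with two or more independent features, all informative, sufficiency survives only for Gaussian location pairs and Gaussian scale pairs.

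The starting point is the necessary condition of \cite[Proposition 6.2]{GM}. On a level set of $u$, with unit normal $n=\nabla u/|\nabla u|$ and principal curvatures $\kappa_i$, it reads
\begin{equation}\label{eq:nec}
w_1\rho_1(x+\e n)\prod_i(1+\e\kappa_i)=w_0\rho_0(x-\e n)\prod_i(1-\e\kappa_i).
\end{equation}
The first order in $\e$ gives the weighted mean curvature that drives the flow in \cite{GM}. In the logarithm of \eqref{eq:nec}, however, the \emph{even} orders involve neither the curvatures nor the product $\rho_0\rho_1$. They force $D^2u[n,n]$ and $D^4u[n,n,n,n]$ to be functions of $u$. This system has local solutions with curved gradient lines, such as the polar angle. We prove that it has no such solution on all of $\R^d$. Once the gradient lines are straight, the first order condition forces the principal curvatures to be constant.

Section \ref{sec:lit} discusses earlier work. Section \ref{sec:setup} states the results and proves optimality in case (i). The converse occupies Sections \ref{sec:nec}--\ref{sec:global}. Applications follow in Section \ref{sec:ex} and open questions in Section \ref{sec:concl}.

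\section{Related literature}\label{sec:lit}

\subsection{Adversarial learning and robust testing}
Optimal adversarial classifiers for balanced Gaussian classes were found by optimal transport in \cite{BCM,PJ}. The work closest to ours is \cite{DHHR}. It shows that, for spherical Gaussians with a common variance and any prior, the Euclidean adversary only shifts the threshold, and that imbalance causes a tradeoff between accuracy and robustness. The one-dimensional problem is analyzed in \cite{GM,Fra1}. The easy direction of our theorem is a modest extension of these results. To our knowledge the converse, which is our main contribution, has not been considered.

Existence and regularity of minimizers are studied in \cite{BGM}. Their distance from the Bayes classifier is bounded from above in \cite{MMS}. Our estimates are lower bounds, and they persist after any post-processing of the posterior.

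Huber \cite{Hub} showed that minimax tests under contamination use a censored likelihood ratio, so sufficiency of $u$ is preserved in that model. More generally, minimax tests are often likelihood ratio tests between \emph{least favorable} distributions \cite{HS}. In the same spirit, optimal adversarial classifiers are level sets of a suitable $\e$-dependent function \cite{Fra2,LT}. Finding that function amounts to solving the adversarial problem. We determine when the original ratio can take its place.

\subsection{The infinity Laplacian and isoparametric hypersurfaces}
Smooth solutions of $D^2u[\nabla u,\nabla u]=0$ were studied by Aronsson \cite{Aro}, Evans \cite{Eva} and Yu \cite{Yu}. A Liouville theorem for classical solutions appears in \cite{Rig}. The idea of deriving a differential inequality for the curvature of the gradient lines comes from this literature. With a right-hand side depending on $u$, the Liouville theorem is false (Example \ref{ex:second}), and we need the fourth order condition to recover it. Functions for which $|\nabla u|^2$ is a $C^2$ function of $u$ were studied in \cite{Wan}. That regularity is not available here, so we treat critical levels directly.

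Besides Sard's theorem, our main proofs use three published results.
\begin{itemize}
\item A nonconstant $C^2$ solution of $D^2u[\nabla u,\nabla u]=0$ on $\R^d$ has no critical point \cite{Yu}; see \cite{Eva} for smooth solutions.
\item (Segre's theorem.) A connected hypersurface of $\R^d$ with constant principal curvatures is an open subset of a hyperplane or of a tube $\{\dist(\cdot,L)=R\}$, where $L$ is an affine subspace of codimension at least two \cite{Seg}, \cite[Chapter 3]{CR}.
\item A real-analytic function on $\R^d$ has at most countably many critical values \cite{SS}.
\end{itemize}

\section{Problem setup and main results}\label{sec:setup}

Let $\rho_0,\rho_1$ be probability densities on $\R^d$, $d\geq1$. A prior is a pair $w_0,w_1>0$ with sum one, and we put $\mu_i=w_i\rho_i\,dx$. A classifier is a Borel set $A$, on which the label $1$ is predicted. With $A^\e=\{x:\dist(x,A)<\e\}$, its adversarial risk is
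\[
R_\e(A)=\mu_0(A^\e)+\mu_1((A^c)^\e).
\]
We write $R_0(A)=\mu_0(A)+\mu_1(A^c)$ and
\[
u=\log\frac{\rho_1}{\rho_0},\qquad \phi=\frac12\log(\rho_0\rho_1),\qquad c_w=\log\frac{w_0}{w_1}.
\]
By the Cauchy--Schwarz inequality, $\int e^\phi\,dx\leq1$. A \emph{likelihood ratio test} is a set $\{u>c\}$ or $\{u\geq c\}$ with $c\in[-\infty,\infty]$. The Bayes classifier is $\{u>c_w\}$, and we call $w$ \emph{nontrivial} if $\inf u<c_w<\sup u$. The cost of retaining only the likelihood ratio is
\[
\Delta_w(\e)=\inf_{B\subseteq\R}R_\e(u^{-1}(B))-\inf_{A\subseteq\R^d}R_\e(A),
\]
where both infima run over Borel sets.

\begin{assumption}\label{ass}
The densities are positive and $C^\infty$. At every point, some derivative of $u$ of positive order is nonzero.
\end{assumption}

Any two distinct positive real-analytic densities satisfy this assumption, for example two distinct finite Gaussian mixtures. Under it the level sets of $u$ are Lebesgue null. Indeed, a zero of $u-c$ of order $m$ is a regular zero of one of its derivatives of order $m-1$.

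Let $L\subsetneq\R^d$ be an affine subspace and $\pi$ the orthogonal projection onto it. Let $s$ be either the distance to $L$ or, if $L$ is a hyperplane, the signed distance. We call $(\rho_0,\rho_1)$ \emph{reducible} if, for some such $L$ and $s$,
\begin{equation}\label{eq:red}
\rho_i(x)=p_i(s(x))\,q(\pi x),\qquad i=0,1.
\end{equation}
The pair is \emph{monotonically reducible} if it has such a representation with $p_1/p_0$ strictly monotone on the range of $s$.

\begin{theorem}\label{thm:smooth}
Under Assumption \ref{ass} the following are equivalent.
\begin{enumerate}[(a)]
\item The pair $(\rho_0,\rho_1)$ is monotonically reducible.
\item For every prior and every $\e>0$, some likelihood ratio test minimizes $R_\e$.
\item For a dense set of priors, $\liminf_{\e\to0}\e^{-8}\Delta_w(\e)=0$.
\end{enumerate}
If $u$ is bounded above or below, then $\e^{-8}$ may be replaced by $\e^{-4}$ in (c).
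\end{theorem}

\begin{theorem}\label{thm:analytic}
Let $\rho_0\neq\rho_1$ be positive and real-analytic. If the pair is not reducible, then
\[
\liminf_{\e\to0}\e^{-8}\Delta_w(\e)>0
\]
for all but countably many nontrivial priors.
\end{theorem}

\subsection{Reduction to thresholds}
We first show that nothing is gained from functions of $u$ other than thresholds.

\begin{lemma}\label{lem:thr}
The infimum of $R_\e(u^{-1}(B))$ over Borel sets $B$ equals the infimum of $R_\e$ over likelihood ratio tests.
\end{lemma}

\begin{proof}
Let $A=u^{-1}(B)$. Suppose that $a\leq c_w$ and $a\notin B$, and put $A'=A\cap\{u>a\}$. In passing from $A$ to $A'$, the second term of the risk increases by $\mu_1(D)$, where $D$ consists of the points whose open $\e$-ball lies in $A$ but not in $A'$. Such a ball is connected and misses $\{u=a\}$, so it lies in $\{u<a\}$. Hence $D\subseteq A^\e\setminus(A')^\e$ and $\mu_0(D)\geq\mu_1(D)$. This gives $R_\e(A')\leq R_\e(A)$. Symmetrically, if $a\geq c_w$ and $a\in B$, then adding $[a,\infty)$ to $B$ does not increase the risk.

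By exchanging the classes we may assume that $c_w\in B$, and then that $[c_w,\infty)\subseteq B\neq\R$. Let $a=\sup B^c$. If $a\notin B$, the first operation produces $\{u>a\}$. Otherwise choose $a_j\notin B$ with $a_j\uparrow a$. The same operation gives
\[
R_\e(A)\geq\mu_0(\{u\geq a\}^\e)+\mu_1(\{u\leq a_j\}^\e)\longrightarrow R_\e(\{u\geq a\}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (a)$\Rightarrow$(b) in Theorem \ref{thm:smooth}]
Decompose $\R^d$ into the lines normal to $L$ if $s$ is signed, and into the rays normal to $L$ otherwise. The function $s$ maps each of these fibers isometrically onto its range $J$. By \eqref{eq:red}, in either class $s(X)$ is independent of the fiber containing $X$, and the law of the fiber is the same in both classes.

Let $r_\e$ be the adversarial risk on $J$ for the laws of $s(X)$. Confining the adversary to fibers shows that $R_\e(A)\geq\inf r_\e$ for every $A$. Since $s$ is $1$-Lipschitz, $R_\e(s^{-1}(B))\leq r_\e(B)$. As $s$ is a function of $u$, we obtain $\Delta_w(\e)=0$.

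By Lemma \ref{lem:thr} it suffices to minimize over thresholds in $s$. The risk is continuous in the threshold on the interior of $J$. At an end of $J$, its limit (and its value, if defined) is at least the risk of a constant classifier. The minimum is therefore attained.
\end{proof}

The implication (b)$\Rightarrow$(c) is immediate. We now turn to (c)$\Rightarrow$(a).

\section{Necessary conditions on level sets}\label{sec:nec}

On $\Omega=\{\nabla u\neq0\}$ define
\[
v=|\nabla u|,\quad n=\frac{\nabla u}{v},\quad \Pi=I-n\otimes n,\quad S=\frac{\Pi D^2u\,\Pi}{v},\quad k=(n\cdot\nabla)n=\frac{\Pi\nabla v}{v}.
\]
Thus $S$ is the shape operator of the level sets, with tangential eigenvalues $\kappa_i$. The vector $k$ is the curvature of the \emph{gradient lines}, by which we mean the maximal integral curves of $n$ in $\Omega$. For small $t$ put
\[
\Lambda(x,t)=\log\frac{\rho_1(x+tn)\det(I+tS)}{\rho_0(x-tn)\det(I-tS)}.
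\]
Condition \eqref{eq:nec} says that $\Lambda(x,\e)=c_w$. Let $\Lambda_j(x)$ be the coefficient of $t^j$ in the Taylor series of $\Lambda$. Since $\log\rho_1=\phi+u/2$ and $\log\rho_0=\phi-u/2$, we have $\Lambda_0=u$ and
\begin{equation}\label{eq:coef}
\begin{aligned}
\Lambda_1&=2(n\cdot\nabla\phi+\tr S), & \Lambda_2&=\tfrac12D^2u[n,n],\\
\Lambda_3&=\tfrac13D^3\phi[n,n,n]+\tfrac23\tr S^3,\qquad & \Lambda_4&=\tfrac1{24}D^4u[n,n,n,n].
\end{aligned}
\end{equation}
A change of threshold can compensate for one of these terms only if that term is constant on the level set. The next proposition makes this quantitative. It does not use the existence of the flow or any regularity of minimizers.

\begin{proposition}\label{prop:gap}
Let Assumption \ref{ass} hold and let $j\geq1$. Suppose that $x_1,x_2\in\Omega\cap\{u=c_w\}$ satisfy $\Lambda_j(x_1)\neq\Lambda_j(x_2)$. Suppose also that each $\Lambda_l$ with $l<j$ is a function of $u$ on a neighborhood of $\{x_1,x_2\}$. Then $\liminf_{\e\to0}\e^{-2j}\Delta_w(\e)>0$.
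\end{proposition}

\begin{proof}
\textbf{Step 1: [Locate the threshold]} By Lemma \ref{lem:thr} it is enough to bound $R_\e(A)-\inf R_\e$ from below for likelihood ratio tests $A$. We may assume that this difference is at most $\e$. Let $c$ be the threshold of $A$, and let $A_0=\{u>c_w\}$. Level sets are null, so $R_\e(A_0)\to R_0(A_0)$. Hence
\[
\int_{A\triangle A_0}|w_1\rho_1-w_0\rho_0|\,dx=R_0(A)-R_0(A_0)\leq R_\e(A_0)+\e-R_0(A_0)\to0.
\]
Since $\nabla u(x_1)\neq0$, it follows that $c\to c_w$ uniformly over these tests.

\textbf{Step 2: [Find a patch where \eqref{eq:nec} fails]} Say $\Lambda_j(x_1)>\Lambda_j(x_2)$. Choose $r,\delta>0$ so that the closed balls of radius $4r$ about $x_1,x_2$ lie in $\Omega$ and in the given neighborhood, and so that $\Lambda_j(y_1)-\Lambda_j(y_2)\geq3\delta$ for $y_i\in U_i=B(x_i,r)$. If also $u(y_1)=u(y_2)$, the lower order terms cancel. For small $\e$ we then have
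\[
\Lambda(y_1,\e)-\Lambda(y_2,\e)\geq2\delta\e^j.
\]
Consequently there is $i\in\{1,2\}$ such that, throughout $U_i\cap\{u=c\}$, the function $\Lambda(\cdot,\e)-c_w$ has one sign and modulus at least $\delta\e^j$.

\textbf{Step 3: [Vary the patch]} For each $i$ fix in advance a function $0\leq\psi\in C_c^\infty(U_i)$ with $\psi(x_i)>0$. Define $A_\tau$ like $A$, with $u_\tau=u+\tau\psi$ in place of $u$, and put $F(\tau)=R_\e(A_\tau)-R_\e(A)$.

For small $\tau$ and $\e$, the map $T(x)=x-\e\nabla u_\tau/|\nabla u_\tau|$ is a diffeomorphism of $B(x_i,4r)$ onto a set containing $B(x_i,3r)$. For $z$ in the latter ball, the Lagrange condition shows that $u_\tau$ attains its maximum over $\overline{B(z,\e)}$ only at $x=T^{-1}(z)$. In that ball we therefore have $(A_\tau)^\e=\{M>c\}$, where $M=u_\tau\circ T^{-1}$. The function $M$ is smooth in $(z,\tau,\e)$ up to $\e=0$. Because $x-z$ is parallel to $\nabla u_\tau(x)$ and has fixed length,
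\[
\nabla M(z)=\nabla u_\tau(x)\neq0,\qquad \partial_\tau M(z)=\psi(x).
\]
Outside $B(x_i,2r)$ the set $(A_\tau)^\e$ does not depend on $\tau$. The set $(A_\tau^c)^\e$ is treated in the same way, with $-\e$ in place of $\e$.

It follows that $F$ is a smooth function of $(\tau,\e,c)$ near $(0,0,c_w)$. In particular $|F''|\leq C$ there. Differentiating and changing variables by $z=x\mp\e n$, we find
\begin{equation}\label{eq:var}
F'(0)=\int_{\{u=c\}}w_0\rho_0(x-\e n)\det(I-\e S)\bigl(1-e^{\Lambda(x,\e)-c_w}\bigr)\frac{\psi}{v}\,d\mathcal H^{d-1}.
\end{equation}
By Step 2, $|F'(0)|\geq\delta'\e^j$ with $\delta'>0$ independent of $\e$ and $A$. One of the choices $\tau=\pm\delta'\e^j/C$ gives $F(\tau)\leq-(\delta')^2\e^{2j}/(2C)$.
\end{proof}

\section{A Liouville theorem for the gradient lines}\label{sec:liou}

This section concerns an arbitrary smooth function $u$.

\begin{theorem}\label{thm:liou}
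Let $u\in C^\infty(\R^d)$, and suppose that there are functions $g,h$ such that
\begin{equation}\label{eq:sys}
D^2u[n,n]=g(u),\qquad D^4u[n,n,n,n]=h(u)\qquad\text{on }\Omega.
\end{equation}
Then $k\equiv0$; that is, all gradient lines are straight.
\end{theorem}

The second equation cannot be dropped.

\begin{example}\label{ex:second}
Let $z=z(x_1)$ solve $z'=1-z^4$, $z(0)=0$. On $\R^2$ put $a=\exp(x_2+\int_0^{x_1}z^3)$ and $u=az$. Then $\nabla u=a\,(1,z)$ and $(u_{11},u_{12},u_{22})=a\,(z^3,1,z)$. Hence $D^2u[n,n]=2u$, although every gradient line is curved.
\end{example}

A dot will denote the derivative $n\cdot\nabla$. The first equation in \eqref{eq:sys} gives
\begin{equation}\label{eq:ode}
\dot u=v,\qquad \dot v=g(u),\qquad \nabla v=vk+g(u)n.
\end{equation}
If $G'=g$, then $v^2-2G(u)$ is conserved along gradient lines. We use this to show that a curved gradient line crosses every level.

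\begin{lemma}\label{lem:complete}
Let $u\in C^\infty(\R^d)$ and $k(x_0)\neq0$. Let $J$ be the range of $u$ on the gradient line through $x_0$, and let $W$ be the component of $u^{-1}(J)$ containing $x_0$. If $D^2u[n,n]=g(u)$ on $W\cap\Omega$, then $\inf v>0$ on that line and $J=\R$.
\end{lemma}

\begin{proof}
The function $g$ is smooth on the open interval $J$, as one sees by evaluating along the line. Let $c_0=u(x_0)$ and $G(c)=\int_{c_0}^cg$. Suppose that $\inf v=0$ on the forward half of the line; the backward half is treated in the same way.

Since $\Pi\nabla v(x_0)\neq0$, each $a$ slightly smaller than $v(x_0)^2$ equals $v(x_a)^2$ at some $x_a\in W$ with $u(x_a)=c_0$. The function $a+2G$ has a first zero $c_a>c_0$ in $J$. On the gradient line from $x_a$ we have $v^2=a+2G(u)$, so $u$ increases to $c_a$. If $g(c_a)\neq0$, this half-line has finite length $\int_{c_0}^{c_a}(a+2G)^{-1/2}$ and ends at a critical point of $u$.

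Thus $-a/2=G(c_a)$ is either a critical value of $G$ or the image under $G$ of a critical value of $u$. By Sard's theorem these numbers form a null set, whereas $a$ ranges over an interval. This contradiction shows that $\inf v>0$. The line then has infinite length in both directions, and $J=\R$.
\end{proof}

Set
\[
K=|k|^2,\qquad Z=\tfrac12v^4K,\qquad \gamma=h-gg',\qquad Q=g''(u)v^2-\gamma(u).
\]
In Appendix \ref{app} we derive from \eqref{eq:sys} the two relations
\begin{align}
\dot Z&=\frac65\,\frac gv\,Z+\frac{v^3}{10}\,Q,\label{eq:Z}\\
k\cdot\nabla K&\geq2K^2+\frac2{v^4}\Bigl(\frac{3\dot Z^2}{2Z}-\ddot Z\Bigr)\qquad\text{where }K>0.\label{eq:K}
\end{align}

We will use them along the forward integral curves of $k/|k|$ in $\{K>0\}$, which we call \emph{ascending curves}. Along such a curve $u$ is constant, and in arclength
\begin{equation}\label{eq:asc}
v'=v\sqrt K,\qquad K'=\frac{k\cdot\nabla K}{\sqrt K}.
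\end{equation}
The curve can be continued for as long as $K$ is nondecreasing, because it has unit speed and $v,K$ stay away from zero. In particular, \emph{an inequality $k\cdot\nabla K\geq\delta K^2$ with $\delta>0$ cannot hold along a whole ascending curve}. It would give $K'\geq\delta K^{3/2}$, so that $K$ would blow up in a compact subset of $\Omega$. We refer to this as the blow-up principle.

\begin{proof}[Proof of Theorem \ref{thm:liou}]
Suppose that $k\not\equiv0$.

\textbf{Step 1: [A nonnegative energy]} By Lemma \ref{lem:complete}, $g$ and $h$ are smooth on all of $\R$, and a primitive $G$ of $g$ is bounded below. Normalize it by $\inf G=0$, and put
\[
E=v^2-2G(u)\in C^\infty(\R^d).
\]
By \eqref{eq:ode}, $\nabla E=2v^2k$ on $\Omega$, and $\nabla E=0$ elsewhere. So $E$ is nonconstant. At a point where $\nabla E\neq0$, the lemma shows that $E$ is the infimum of $v^2$ on the gradient line, and that this is positive. Hence $\min(E,0)^2$ has zero gradient and vanishes somewhere. We conclude that $E\geq0$.

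Write $E_-=\inf E<E_+=\sup E\leq\infty$. A gradient line in $\{E>0\}$ has $v^2\geq E$. It therefore crosses every level and has infinite length in both directions. Thus every positive value $a$ of $E$ is attained on every level, and
\begin{equation}\label{eq:length}
\int_0^\infty\frac{dc}{\sqrt{a+2G(c)}}=\int_{-\infty}^0\frac{dc}{\sqrt{a+2G(c)}}=\infty.
\end{equation}

\textbf{Step 2: [Extreme values of the energy]} Let $\mathcal O=\{G>0\}$ if $g\not\equiv0$, and $\mathcal O=\R$ if $g\equiv0$. Every $c\in\mathcal O$ is a regular value of $u$. In the first case this follows from $E\geq0$, and in the second from \cite{Yu}. We claim that each finite $a\in\{E_-,E_+\}$ satisfies
\begin{equation}\label{eq:ends}
g''(c)\,(a+2G(c))=\gamma(c)\qquad\text{for all }c\in\mathcal O.
\end{equation}

Let $Y=|\Pi\nabla v|^2=2Z/v^2$. Choose $y_j\in\{u=c\}$ with $E(y_j)\to a$. Let $x_j$ minimize $\pm v(x)+|x-y_j|/j$ over this closed level set, with the plus sign if $a=E_-$ and the minus sign if $a=E_+$. Then $E(x_j)\to a$ and $Y(x_j)\leq j^{-2}$.

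The gradient lines through the $x_j$ cross all levels in a fixed compact interval in $\mathcal O$ centered at $c$. Using $u$ as their parameter, we get from \eqref{eq:Z} that
\[
\frac{dY}{du}=\frac Q5-\frac45\,\frac{g(u)}{v^2}\,Y,\qquad v^2=E(x_j)+2G(u).
\]
The coefficients converge uniformly on that interval; when $g\equiv0$ the last term is absent. The limiting solution is nonnegative and vanishes at $c$. Its derivative therefore vanishes at $c$, which is \eqref{eq:ends}.

\textbf{Step 3: [The function $g$ is affine]} Suppose that $g''\not\equiv0$. If $E_+$ were finite, subtracting the two instances of \eqref{eq:ends} would give $g''=0$ on $\{G>0\}$. Since $g''$ also vanishes in the interior of $\{G=0\}$, it would vanish identically. Hence $E_+=\infty$.

If $g'''\geq0$ everywhere, then $G'''=g''$ is nondecreasing and not identically zero. In that case $G$ grows at least cubically in one direction, contrary to \eqref{eq:length}. So we can fix $c$ with $g'''(c)<0$. Differentiating \eqref{eq:Z}, we obtain on $\{u=c,\ v\geq1\}$
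\[
\ddot Z=\Bigl(\frac65g'+\frac6{25}\frac{g^2}{v^2}\Bigr)Z+\frac{g'''(c)}{10}v^6+O(v^4),
\]
where the remainder is a polynomial in $v$ with coefficients depending only on $c$. By \eqref{eq:K} there are $C$ and $v_1$ such that
\[
k\cdot\nabla K\geq2K^2-CK-C+\tfrac15|g'''(c)|v^2\geq K^2\qquad\text{on }\{u=c,\ v\geq v_1,\ K>0\}.
\]
This set is nonempty, since $E$ attains arbitrarily large regular values on the level $c$. An ascending curve that starts in the set remains in it. This contradicts the blow-up principle.

\textbf{Step 4: [The affine case]} Since $\inf G=0$, after adding a constant to $u$ we have $G(c)=\alpha c^2/2$ with $\alpha\geq0$. The set $\mathcal O$ is dense, so \eqref{eq:ends} gives $\gamma\equiv0$, and thus $Q\equiv0$. Now \eqref{eq:Z} and \eqref{eq:K} become
\begin{equation}\label{eq:aff}
\dot Z=\frac65\,\frac{\dot v}{v}\,Z,\qquad k\cdot\nabla K\geq K\Bigl(2K+\frac{48}{25}\frac{g^2}{v^2}-\frac65\alpha\Bigr).
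\end{equation}
If $K>3\alpha/5$ at some point, the ascending curve from that point violates the blow-up principle. Hence $K\leq3\alpha/5$ everywhere, and in particular $\alpha>0$.

On $\{E>0\}$ put $\lambda=E/v^2=1-\alpha u^2/v^2$. By \eqref{eq:aff}, along a gradient line $K$ is proportional to $v^{-14/5}$, and so to $\lambda^{7/5}$. Each line crosses $\{u=0\}$, where $\lambda=1$. Therefore
\begin{equation}\label{eq:up}
K\leq\tfrac35\alpha\,\lambda^{7/5}.
\end{equation}
On the other hand, $g^2/v^2=\alpha(1-\lambda)$. Where $K>0$ and $\lambda\leq1/8$ we thus have
\[
k\cdot\nabla K\geq\tfrac{12}{25}\alpha K,\qquad k\cdot\nabla\lambda=2(1-\lambda)K.
\]
Fix $\lambda_1\in(0,1/8]$. Far along a curved gradient line there is a point with $K>0$ and $\lambda\leq\lambda_1/2$. On the ascending curve from that point, $K$ increases, $\lambda$ reaches $\lambda_1$, and until then $dK/d\lambda\geq6\alpha/25$. At $\lambda=\lambda_1$ we get $K\geq3\alpha\lambda_1/25$. For small $\lambda_1$ this contradicts \eqref{eq:up}.
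\end{proof}

\section{Global structure of the densities}\label{sec:global}

\subsection{Smooth densities}
We begin by continuing the straight gradient lines through the critical set.

\begin{lemma}\label{lem:lines}
Let Assumption \ref{ass} hold, and suppose that $k\equiv0$ and $D^2u[n,n]=g(u)$ on $\Omega$. For $x\in\Omega$ put $\theta=n(x)$ and $f(t)=u(x+t\theta)$. Then $\nabla u(x+t\theta)=f'(t)\theta$ for all $t\in\R$, and the zeros of $f'$ are isolated. The function $f$ depends only on $u(x)$. It is even about each of its turning points, that is, each point where $f'$ changes sign.
\end{lemma}

\begin{proof}
\textbf{Step 1: [The speed is a function of $u$]} Let $B$ be a closed ball. By Sard's theorem, $g$ is defined and bounded by $\max_B|D^2u|$ almost everywhere on $u(B)$. So $g$ has a primitive $G$ on the range of $u$ that is Lipschitz on each $u(B)$. The function $v^2-2G(u)$ has zero gradient on $\Omega$ by \eqref{eq:ode}. Near a critical point $y$ its increment is $O(|\cdot-y|^2)$. It is therefore constant, and $v=V(u)$ on $\R^d$ for a continuous function $V$.

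\textbf{Step 2: [Crossing a critical point]} Let $J\ni0$ be the maximal open interval on which $\nabla u(x+t\theta)=f'(t)\theta$ and $f'$ has isolated zeros. Suppose that $f$ is monotone on $[T-\delta,T)\subseteq J$ and that $y=x+T\theta$ is critical. We treat the increasing case; the other follows by changing the sign of $u$. Let $c=u(y)$, and let $P$ be the first nonzero homogeneous term in the Taylor series of $u-c$ at $y$. Denote its degree by $m$.

If $u(z)\geq c$, integration along the segment from $y-\delta\theta$ to $z$ gives
\[
|z-(y-\delta\theta)|\geq\int_{f(T-\delta)}^c\frac{da}{V(a)+\eta}=\int_{T-\delta}^T\frac{f'}{f'+\eta}\,dt\longrightarrow\delta\qquad\text{as }\eta\downarrow0.
\]
Hence $u<c$ on $B(y-\delta\theta,\delta)$. It follows that $P\leq0$ on a half-space, so $P(\zeta)<0$ for some $\zeta$. Evaluating $u$ and $|\nabla u|$ at $y+r\zeta$ as $r\downarrow0$, we find
\begin{equation}\label{eq:order}
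V(a)\asymp(c-a)^{1-1/m}\qquad\text{as }a\uparrow c.
\end{equation}
The equation $f'=V(f)$ now yields $c-f(t)\asymp(T-t)^m$ as $t\uparrow T$. Thus $P(\theta)\neq0$.

The vector $\nabla u(y+r\theta)=r^{m-1}\nabla P(\theta)+O(|r|^m)$ is parallel to $\theta$ for small $r<0$, so $\nabla P(\theta)=mP(\theta)\theta$. Therefore $n(y+r\theta)\to\sgn(P(\theta))\,\theta$ as $r\downarrow0$. Also $V>0$ on $f((T,T+r_0])$ for some $r_0>0$. Follow the gradient line through $y+r\theta$ away from the level $c$. It is straight, and it cannot end before reaching the level $f(T+r_0)$. Its length is thus bounded below as $r\downarrow0$. Passing to the limit, we see that $\nabla u$ is parallel to $\theta$ on a segment beyond $y$. Hence $T\in J$. Moreover, $T$ is a turning point exactly when $m$ is even.

\textbf{Step 3: [Uniqueness and continuation]} Between zeros of $f'$, the equation $f'=\pm V(f)$ determines $f$ by quadrature. At a zero, \eqref{eq:order} shows that $V$ determines $m$, and so determines whether $f$ turns. Thus $f$ is determined on $J$ by $V$ and $f(0)$. For the same reason it is even about each turning point, as far as $J$ extends. Consecutive turning points are then equally spaced, so $f$ is monotone near any finite endpoint of $J$. Such an endpoint cannot be a critical point of $u$, by Step 2. It cannot be a regular point, since $k\equiv0$. Hence $J=\R$.
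\end{proof}

\begin{proposition}\label{prop:class}
Let Assumption \ref{ass} hold. If $k\equiv0$ and $\Lambda_1,\Lambda_2$ are functions of $u$ on $\Omega$, then the pair is monotonically reducible.
\end{proposition}

\begin{proof}
\textbf{Step 1: [Constant principal curvatures]} Write $\Lambda_1=2\beta(u)$. Fix a nonempty regular level set $\Sigma$, let $f$ be given by Lemma \ref{lem:lines}, and put $\sigma=\sgn f'$. If $\xi\in\Sigma$ and $f'(t)\neq0$, then $n(\xi+tn(\xi))=\sigma(t)n(\xi)$. Differentiation along $\Sigma$ gives
\[
S(\xi+tn)\,(I+tS(\xi))=\sigma(t)S(\xi).
\]
A vector in the kernel of $I+tS(\xi)$ is thus in the kernel of $S(\xi)$, and so is zero. We may therefore solve for $S(\xi+tn)$ and substitute in \eqref{eq:coef}. For $t$ outside a discrete set we obtain
\begin{equation}\label{eq:poles}
\partial_t\,\phi(\xi+tn)+\sum_i\frac{\kappa_i(\xi)}{1+t\kappa_i(\xi)}=\sigma(t)\beta(f(t))=:\tilde\beta(t).
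\end{equation}
The first term is smooth on all of $\R$. Hence the multiplicity of $\kappa\neq0$ as a principal curvature at $\xi$ is $\lim_{t\to-1/\kappa}(t+1/\kappa)\tilde\beta(t)$, which does not depend on $\xi$. By Segre's theorem, a component $\Sigma_0$ of the closed hypersurface $\Sigma$ is a hyperplane or a tube. Integrating \eqref{eq:poles}, we find a function $b$ such that
\begin{equation}\label{eq:split}
u(\xi+tn)=f(t),\qquad\phi(\xi+tn)=\phi(\xi)+b(t)\qquad(\xi\in\Sigma_0,\ t\in\R).
\end{equation}

\textbf{Step 2: [Factorization]} If $\Sigma_0$ is a hyperplane, \eqref{eq:split} gives \eqref{eq:red} with the signed distance. If $\Sigma_0$ is a tube about $L$, all its normal lines meet $L$ at the same time $t_0$. Then $f$ and $b$ are even about $t_0$, because each normal line meets $\Sigma_0$ at two opposite points. With $s=\dist(\cdot,L)$ we get
\[
u=f(t_0+s),\qquad\phi=\phi\circ\pi+b(t_0+s)-b(t_0).
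\]
This again gives \eqref{eq:red}.

\textbf{Step 3: [Monotonicity]} The function $\tilde\beta$ is odd about each turning point of $f$. If $\Sigma_0$ is flat, then $\tilde\beta=b'$, so $b$ is even about each turning point. Suppose that there were two turning points. Then $\tilde\beta$ would be periodic. It has only finitely many poles, so it would have none, and $\Sigma_0$ would be flat. But then $b$ would be periodic, contradicting $\int e^\phi\leq1$.

So $f$ has at most one turning point. If it has none, then $\Sigma_0$ is flat and $f$ is strictly monotone. If it has one, at $t_0$, then \eqref{eq:red} holds with $s$ the distance to the affine subspace $\{\xi+t_0n:\xi\in\Sigma_0\}$, and $u$ is strictly monotone in $s$.
\end{proof}

\begin{proof}[Proof of (c)$\Rightarrow$(a) in Theorem \ref{thm:smooth}]
Suppose that one of $\Lambda_1,\dots,\Lambda_4$ is not a function of $u$ on $\Omega$, and let $j$ be the least such index. Then $\Lambda_j$ differs at two regular points of some level. By continuity the same is true on all nearby levels. Proposition \ref{prop:gap} applies to an open interval of priors, contradicting (c). Thus $\Lambda_1,\dots,\Lambda_4$ are functions of $u$. Theorem \ref{thm:liou} gives $k\equiv0$, and Proposition \ref{prop:class} gives (a).

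With $\e^{-4}$ in (c), the same argument shows that $\Lambda_1$ and $\Lambda_2$ are functions of $u$. If $u$ is bounded on one side, Lemma \ref{lem:complete} already gives $k\equiv0$.
\end{proof}

\subsection{Analytic densities}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Each $\Lambda_j$, and each component of $\Pi\nabla\Lambda_j$, is an analytic function on $\R^d$ divided by a power of $v$. Such a function either vanishes identically on $\Omega$, or vanishes identically on only countably many nonempty regular levels. To see this, cover $\Omega$ by countably many analytic coordinate boxes having $u$ as last coordinate. In each box, a nonzero analytic function vanishes identically only on a discrete set of slices.

Suppose first that $\Pi\nabla\Lambda_j\not\equiv0$ for some $j\leq4$, and take the least such $j$. There are only countably many critical values. So for all but countably many nontrivial priors, the level $\{u=c_w\}$ contains a regular point at which $\Pi\nabla\Lambda_j\neq0$. In a box about that point the lower coefficients are functions of $u$. Proposition \ref{prop:gap} gives the conclusion.

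It remains to show that the pair is reducible if $\Pi\nabla\Lambda_j\equiv0$ for all $j\leq4$. Suppose that $k(x_0)\neq0$, and let $J,W$ be as in Lemma \ref{lem:complete}. Define analytic functions $g,h$ on $J$ by imposing \eqref{eq:sys} along the gradient line through $x_0$. Then \eqref{eq:sys} holds near $x_0$. After multiplication by $v^2$ and $v^4$ respectively, the two identities extend to $W$ by analytic continuation. The lemma gives $J=\R$, so $W=\R^d$. This contradicts Theorem \ref{thm:liou}. Hence $k\equiv0$.

Let $\Sigma'$ be a small connected piece of a regular level. Near $\Sigma'$ the gradient lines are straight, and $v$ and $\Lambda_1$ are functions of $u$. The computation leading to \eqref{eq:poles} shows that
\[
u(\xi+tn)\qquad\text{and}\qquad e^{\phi(\xi+tn)-\phi(\xi)}\det(I+tS(\xi))
\]
are independent of $\xi\in\Sigma'$ for small $t$. By analyticity this holds for all $t\in\R$. Comparing the zeros of the second expression, we see that $\Sigma'$ has constant principal curvatures. It is thus an open subset of a hyperplane or tube $\Sigma_0$. The identities \eqref{eq:split} hold on $\Sigma'$ and extend analytically to $\Sigma_0$. Step 2 of the proof of Proposition \ref{prop:class} now gives \eqref{eq:red}.
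\end{proof}

\section{Applications and examples}\label{sec:ex}

We say that the likelihood ratio is \emph{robustly sufficient} if (b) of Theorem \ref{thm:smooth} holds.

\begin{example}
For distinct nondegenerate Gaussians $N(m_i,C_i)$, monotone reducibility can be read off from \eqref{eq:red}. Robust sufficiency holds in exactly two cases.
\begin{enumerate}[(i)]
\item $C_0=C_1$, and $m_1-m_0$ is an eigenvector of this matrix.
\item $m_0=m_1$, and $C_i=\sigma_i^2I_H\oplus C'$ for some orthogonal splitting $\R^d=H\oplus H^\perp$.
\end{enumerate}
\end{example}

The next result covers, in particular, testing with an i.i.d.\ real sample of size $d\geq2$ when the adversary has a total Euclidean budget.

\begin{corollary}
Let $d\geq2$. Suppose that $\rho_i(x)=\prod_{j=1}^d\rho_{ij}(x_j)$ satisfy Assumption \ref{ass}, and that the marginals satisfy $\rho_{0j}\neq\rho_{1j}$ for every $j$. Then the likelihood ratio is robustly sufficient if and only if $\rho_i=N(m_i,\sigma_i^2I)$ with $m_0=m_1$ or $\sigma_0=\sigma_1$.
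\end{corollary}

\begin{proof}
These Gaussian pairs are monotonically reducible. Conversely, assume monotone reducibility and put $\ell_{ij}=\log\rho_{ij}$.

Suppose that $s$ is signed, with gradient $\theta$. Every $\theta_j$ is nonzero, since $u$ depends on every coordinate. Differentiating $\sum_j\theta_j\ell_{ij}'(x_j)=(\log p_i)'(s)$ gives $\ell_{ij}''(x_j)=(\log p_i)''(s)$ for all $j$. As $d\geq2$, these quantities equal a constant independent of $j$. So both classes are spherical Gaussians, and the common factor $q$ forces $\sigma_0=\sigma_1$.

Suppose instead that $s=\dist(\cdot,L)$. Then $L$ is the set of minimizers, or of maximizers, of $u=\sum_j(\ell_{1j}-\ell_{0j})(x_j)$. It is a product of proper subsets of $\R$, and hence a point, which we take to be the origin. Both densities are radial, so $\ell_{ij}'(x_j)/x_j$ does not depend on $j$. As in Maxwell's classical argument, it is therefore constant.
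\end{proof}

The method also shows that the tradeoff found in \cite{DHHR} for imbalanced Gaussians occurs for all analytic densities, reducible or not.

\begin{corollary}
Let $\rho_0\neq\rho_1$ be positive and real-analytic. For all but countably many nontrivial priors, the Bayes classifier fails to minimize $R_\e$ for every sufficiently small $\e>0$.
\end{corollary}

\begin{proof}
Suppose that $c_w$ is a regular value and that $\{u>c_w\}$ is optimal along a sequence $\e\to0$. Then every $\Lambda_j$ with $j\geq1$ vanishes on $\{u=c_w\}$. Otherwise the first one that does not would make \eqref{eq:var} nonzero for a suitable $\psi$ and all small $\e$.

If this happens for uncountably many nontrivial priors, the covering argument in the proof of Theorem \ref{thm:analytic} gives $\Lambda_j\equiv0$ for $j\geq1$. By Theorem \ref{thm:liou} and \eqref{eq:ode}, $v$ is a nonzero constant. Proposition \ref{prop:class} gives \eqref{eq:red}, and $s$ is signed because $u$ has no critical point. Now $\Lambda_1=0$ says that $p_0p_1$ is constant. This contradicts $\int e^\phi\leq1$.
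\end{proof}

Exceptional priors do occur, both in this corollary and in Theorem \ref{thm:analytic}.

\begin{example}
In $\R^2$ let $\rho_1$ be the equal mixture of $N((1,0),I)$ and $N((2,1),I)$, and let $\rho_0$ be its reflection in $\{x_1=0\}$. The pair is not reducible, since $\{u=0\}=\{x_1=0\}$ while $X_1$ and $X_2$ are correlated under $\rho_1$. Take $w_0=w_1$ and $\e\leq1$. The half-plane $\{x_1>0\}$ is optimal for each mirror pair of components \cite{BCM}. The risk is additive over these pairs, so $\Delta_w(\e)=0$.
\end{example}

\section{Conclusion}\label{sec:concl}

Under Assumption \ref{ass}, the Euclidean adversary preserves the sufficiency of the likelihood ratio only for planar, spherical and cylindrical models. Moreover, four Taylor coefficients of the necessary condition at $\e=0$ decide whether thresholding is optimal at all budgets. We close with three questions that we have not resolved.

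\begin{enumerate}
\item We do not know whether the exponent $8$ is sharp. Example \ref{ex:second} shows that $\Lambda_2$ alone does not straighten the gradient lines. However, our rigidity argument makes no use of $\Lambda_3$, which might lower the exponent to $6$.
\item If the densities may vanish, the fiber argument of Section \ref{sec:setup} also applies to the distance from any convex body, provided that this distance is independent of the nearest point and the nearest point has the same law in both classes. A classification without positivity would have to include such examples.
\item For other smooth, uniformly convex norms, it is natural to expect Wulff shapes and their cylinders in place of round tubes. The main obstacle is to find a substitute for inequality \eqref{eq:K}.
\end{enumerate}

\appendix
\section{Identities along gradient lines}\label{app}

We derive \eqref{eq:Z} and \eqref{eq:K} on $\Omega$. The Jacobian of $n$ is $N=S+k\otimes n$, where $(k\otimes n)z=(n\cdot z)k$. Differentiating $k=Nn$ gives $\dot N=Dk-N^2$.

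Put $\omega=v^2k$, so that $Z=|\omega|^2/2$. By \eqref{eq:ode}, $\omega$ is locally the gradient of $v^2/2-G(u)$, so $D\omega$ is symmetric. Differentiating $\omega\cdot n=0$ therefore yields
\begin{equation}\label{eq:A1}
\dot\omega=-N^T\omega=-S\omega-(k\cdot\omega)n,\qquad \dot Z=-\omega\cdot N\omega=-v^4\,k\cdot Sk.
\end{equation}

\subsection*{Proof of \eqref{eq:K}}
We have $N\omega=S\omega$. From $k=\omega/v^2$ and \eqref{eq:ode} we get $\omega\cdot Dk\,\omega=k\cdot\nabla Z-2(k\cdot\omega)^2$. Hence
\begin{align*}
\ddot Z&=-\dot\omega\cdot N\omega-N^T\omega\cdot\dot\omega+N^T\omega\cdot N\omega-\omega\cdot Dk\,\omega\\
&=3|S\omega|^2+3(k\cdot\omega)^2-k\cdot\nabla Z.
\end{align*}
Here $(k\cdot\omega)^2=2KZ$, and $|S\omega|^2\geq\dot Z^2/(2Z)$ by the Cauchy--Schwarz inequality. Finally, $K=2Z/v^4$ and $k\cdot\nabla v=vK$ give
\[
k\cdot\nabla K=\frac2{v^4}\,k\cdot\nabla Z-4K^2.
\]
Combining these relations proves \eqref{eq:K}.

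\subsection*{Proof of \eqref{eq:Z}}
Differentiate $D^2u[n,n]=g(u)$ in the directions $n$ and $k$, using $D^2u\,n=vk+gn$. Together with \eqref{eq:A1}, this gives
\[
D^3u[n,n,n]=g'v-\frac{4Z}{v^3},\qquad D^3u[n,n,k]=-2v\,k\cdot Sk=\frac{2\dot Z}{v^3}.
\]
The derivative of $D^3u[n,n,n]$ along $n$ is $h+3D^3u[n,n,k]$. Therefore
\[
h+\frac{6\dot Z}{v^3}=g''v^2+gg'-\frac{4\dot Z}{v^3}+\frac{12gZ}{v^4},
\]
which is \eqref{eq:Z}.

\end{document}
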